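# Accelerated Gradient Descent without Momentum for the Symmetric Eigenvalue Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much momentum a stationary gradient method needs to compute the dominant $p$-dimensional eigenspace of a symmetric matrix at an accelerated rate. Often it needs none. If half of the wanted eigenvalues are well separated from the unwanted ones, gradient descent with a constant *nonsymmetric matrix* as step size has local iteration complexity $\tilde{\mathcal O}(1/\sqrt\delta)$, where $\delta$ is the spectral gap. The method keeps one orthonormal block and uses one product with the matrix per iteration. For an arbitrary spectrum, its complexity is governed by $\max_i\sqrt{\kappa_i\kappa_{p+1-i}}$, where $\kappa_i$ is the condition number of the $i$th wanted eigenvector. We prove a matching lower bound for every matrix, and extend both bounds to methods that store any given number of momentum vectors. For $p=2$ we find the optimal asymptotic convergence factor exactly.

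## 1 Introduction

Block methods for the symmetric eigenvalue problem are used when many eigenvectors are wanted, as in principal component analysis or electronic structure calculations. Every additional block of vectors is then a substantial cost, and the usual way to accelerate such a method is to store one.

Let $A\in\mathbb R^{n\times n}$ be symmetric with eigenvalues $\lambda_1\ge\dots\ge\lambda_n$, and assume $\lambda_p>\lambda_{p+1}>\lambda_n$. The $p$ leading eigenvectors form an orthonormal matrix $V_\alpha$. Their span $\mathcal V_\alpha$ minimizes the block Rayleigh quotient
$$f(X)=-\operatorname{Tr}(X^TAX),\qquad X^TX=I_p,$$
on the Grassmann manifold $\operatorname{Gr}(n,p)$. We write $f^*$ for the minimum and set
$$\delta_i=\lambda_i-\lambda_{p+1},\qquad \delta=\delta_p,\qquad L=\lambda_{p+1}-\lambda_n,\qquad \kappa_i=1+\frac L{\delta_i}\quad(1\le i\le p).$$
Thus $\kappa_1\le\dots\le\kappa_p\le\kappa_{\rm R}$, where $\kappa_{\rm R}=(\lambda_1-\lambda_n)/\delta$ is the condition number of the Riemannian Hessian at $\mathcal V_\alpha$.

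Alimisis, Vary and Vandereycken [1] lower the complexity of gradient descent on $f$ from $\tilde{\mathcal O}(\kappa_{\rm R})$ to $\tilde{\mathcal O}(\sqrt{\kappa_{\rm R}})$, locally. Their method has three sequences of subspaces and needs two products with $A$ per iteration, where steepest descent has one of each. This raises the following question.

> Can a stationary method be accelerated if it remembers nothing but a basis of its current subspace? If not always, how many further vectors must it remember?

For $p=1$ the step size is a scalar, and a constant scalar step does not accelerate. For $p\ge2$, however, tangent vectors of the Grassmann manifold can be multiplied on the right by matrices. Since $\operatorname{grad}f(X)=-2(I-XX^T)AX$, we consider
$$P_k=(I-X_kX_k^T)AX_k\,C,\qquad X_{k+1}=(X_k+P_k)(I+P_k^TP_k)^{-1/2},\tag{1}$$
with a constant *step matrix* $C\in\mathbb R^{p\times p}$.

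## 2 Contributions and related work

### 2.1 Contributions

Put $\kappa_i=1$ for $i\le0$. For $0\le m\le p$, define
$$\bar\kappa_m=\max\{\sqrt{\kappa_i\kappa_j}:\ i+j=p+1-m,\ \ i,j\le p\},\qquad \bar\kappa=\bar\kappa_0 .$$

**Acceleration without momentum.** For an explicit $C$, iteration (1) reaches accuracy $\epsilon$ in $\mathcal O(\bar\kappa\log(1/\epsilon))$ steps from every subspace with $f-f^*\le c\delta$ (Theorem 8). The constants are absolute, and multiple wanted eigenvalues are allowed. Since
$$\sqrt{\kappa_p}\le\bar\kappa\le\sqrt{\kappa_{\lceil p/2\rceil}\,\kappa_p},$$
this is the Chebyshev complexity $\tilde{\mathcal O}(\sqrt{\kappa_p})$ whenever $\delta_{\lceil p/2\rceil}$ is at least a fixed fraction of $L$. The region of convergence contains a ball of radius of order $\kappa_{\rm R}^{-1/2}$, compared with $\kappa_{\rm R}^{-3/4}$ in [1].

**The trade-off between memory and rate.** For every $A$, no step matrix with bounded transient growth improves on $\bar\kappa$ by more than a constant. With $m$ momentum vectors, the optimal quantity is $\bar\kappa_m$, in the worst case over the unwanted eigenvalues (Theorem 3 and Corollary 9).

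**Asymptotic factors.** For $p=2$, the best asymptotic convergence factor of (1) is exactly
$$\frac{\sqrt{\kappa_1\kappa_2}-1}{\sqrt{\kappa_1\kappa_2}+1}.$$
Symmetric step matrices never accelerate (Proposition 10). If more than half of the wanted eigenvalues are within $\mathcal O(\delta)$ of $\lambda_{p+1}$, no step matrix accelerates in the worst case, whatever its transient growth (Theorem 11).

### 2.2 Accelerated eigensolvers

Steepest descent on $f$ is analyzed in [2]. Chebyshev iteration [12], the power method with momentum [16] and the momentum methods of [1, 4, 13, 14] all carry a second vector for each wanted eigenvector. Young's step-size schedules [17] avoid this storage, but change the map in every step and so are not stationary. Choosing a separate step for each column, or solving a projected problem of size $2p$, is discussed in [7]. We are not aware of an earlier use of a constant step matrix to accelerate an eigensolver.

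### 2.3 Acceleration by nonsymmetric dynamics

Breaking symmetry is a known source of speed. Successive overrelaxation is a stationary one-point method with a square-root rate for consistently ordered matrices [18], and Golub and Varga [9] relate it to Chebyshev acceleration through a doubled system.

Closest to our mechanism are the skew-symmetric perturbations of linear gradient flows in [10, 11]. There the optimal perturbation is a full matrix built from the whole Hessian. Ours is a sparse $p\times p$ matrix that must serve all unwanted eigenvectors at once without knowing them.

Lifted Markov processes have a square-root speed limit [5], which can be proved through singular values [6]. Theorem 3 is in the same spirit. The determinant argument in Proposition 10 follows the lower bounds of [3] for stationary linear methods. The use of cross terms in our Lyapunov function is borrowed from hypocoercivity [15].

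## 3 Calculations for the block Rayleigh quotient

We write $\|\cdot\|$ for the Frobenius or Euclidean norm, $\|\cdot\|_2$ for the spectral norm and $\operatorname{spr}$ for the spectral radius. Iteration (1) is unaffected by shifts of $A$ and commutes with orthogonal changes of coordinates in $\mathbb R^n$. In the analysis we therefore take
$$A=\begin{pmatrix}\Lambda&0\\0&-S\end{pmatrix},\qquad X=\begin{pmatrix}M\\E\end{pmatrix},\qquad \Lambda=\operatorname{diag}(\delta_i),\qquad S=\operatorname{diag}(s_l).$$
Here $s_l=\lambda_{p+1}-\lambda_{p+l}\in[0,L]$, and both endpoints occur. We set $H=X^TAX=M^T\Lambda M-E^TSE$. The lower block of $(I-XX^T)AX$ is $-SE-EH$.

The singular values of $E$ are the sines of the principal angles to $\mathcal V_\alpha$. Hence $\|E\|\le\operatorname{dist}(\operatorname{span}X,\mathcal V_\alpha)\le\frac\pi2\|E\|$.

**Lemma 1.** *We have*
$$\delta\|E\|^2+\|S^{1/2}E\|^2\le f(X)-f^*\le(\lambda_1-\lambda_n)\|E\|^2.\tag{2}$$
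*If $\|E\|_2<1$ and $J=(I-EE^T)^{-1}$, then*
$$f(X)-f^*=\|J^{1/2}EM^T\Lambda^{1/2}\|^2+\|S^{1/2}E\|^2,\tag{3}$$
*and the upper and lower blocks of any $P$ with $X^TP=0$ satisfy $P_\alpha=-ME^TJP_\beta$.*

*Proof.* We have $f(X)-f^*=\operatorname{Tr}(\Lambda(I-MM^T))+\|S^{1/2}E\|^2$. The matrix $I-MM^T$ is positive semidefinite with trace $\|E\|^2$, which gives (2).

Since $(M^TM)^{-1}=I+E^TJE$, we get $I-MM^T=ME^TJEM^T$, which gives (3). Finally, $P_\alpha=-M^{-T}E^TP_\beta$ and $M^{-T}E^T=M(I-E^TE)^{-1}E^T=ME^TJ$. ∎

To linearize (1), start it at the polar factor of $\binom{I}{\tau E_0}$ and let $\tau\to0$. Induction on $k$ gives $X_k=\binom{I}{\tau E_k}+o(\tau)$, where the $l$th row of $E_k$ obeys
$$e_{k+1}=e_k-e_k(\Lambda+sI)C,\qquad s=s_l.\tag{4}$$
By (3), this row contributes $\tau^2|e_k|_s^2+o(\tau^2)$ to $f(X_k)-f^*$, where
$$|e|_s:=\|e(\Lambda+sI)^{1/2}\|.$$
The same holds if $C$ depends continuously on $X$, with $C(V_\alpha)$ in (4).

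## 4 The limits of stationary methods

A method with $m$ momentum vectors also stores a matrix $Z\in\mathbb R^{n\times m}$, initially zero. It forms its step and the next $Z$ from the gradient, $Z$ and $AZ$, each multiplied on the right by a fixed matrix. We describe such methods by their linearization.

**Definition 2.** A *stationary recursion with $m$ momentum vectors* acts on rows $e_k\in\mathbb R^p$ and $z_k\in\mathbb R^m$ by
$$(e_{k+1},z_{k+1})=(e_k,0)-e_k(\Lambda+sI)\,(C,\ C')+z_kF(s),\qquad z_0=0.$$
Here $C\in\mathbb R^{p\times p}$, $C'\in\mathbb R^{p\times m}$, and $F(s)\in\mathbb R^{m\times(p+m)}$ is affine in $s$. For $K\ge1$ and $0<\rho<1$, the recursion *has rate $(K,\rho)$ at $s$* if $|e_k|_s\le K\rho^k|e_0|_s$ for all $e_0$ and $k$.

The heavy ball method has $m=p$, and (4) is the case $m=0$. In particular, suppose that (1) satisfies
$$f(X_k)-f^*\le K^2\rho^{2k}(f(X_0)-f^*)$$
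for all $X_0$ near $V_\alpha$. Taking $E_0$ with one nonzero row shows that (4) has rate $(K,\rho)$ at every $s_l$, including $0$ and $L$.

**Theorem 3.** *Consider a stationary recursion with $m$ momentum vectors.*

*(i) If it has rate $(K,\rho)$ at $s=0$ and $s=L$, then*
$$1-\rho\le\frac{K(K+1)}{\sqrt{\kappa_i\kappa_j}}\qquad\text{for all } i,j\ge1\text{ with }i+j=p+1-m.$$
*For $m=0$ this says that $1-\rho\le K(K+1)/\bar\kappa$.*

*(ii) If it has rate $(K,\rho)$ at every $s\in[0,L]$, then $1-\rho\le K(K+1)/\bar\kappa_m$.*

*Proof.* (i) Put $N_s=(\Lambda+sI)^{1/2}C(\Lambda+sI)^{1/2}$ and $G=\operatorname{diag}(\sqrt{\kappa_1},\dots,\sqrt{\kappa_p})$, so that $N_L=GN_0G$. The first step at $s=L$ shows that $\|I-N_L\|_2\le K$.

Choose a unit row $u$ such that its first $i-1$ entries vanish, the first $j-1$ entries of $uN_0$ vanish, and $u\Lambda^{1/2}C'=0$. These are $p-1$ linear conditions, so such a row exists. As in the classical inequality for singular values of products,
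$$\|uN_0\|\le\frac{\|uN_0G\|}{\sqrt{\kappa_j}}=\frac{\|uG^{-1}N_L\|}{\sqrt{\kappa_j}}\le\frac{\|N_L\|_2}{\sqrt{\kappa_i\kappa_j}}.\tag{5}$$

Now take $s=0$, $e=u\Lambda^{-1/2}$ and $y=e\Lambda C$. Then $|e|_0=1$ and $|y|_0=\|uN_0\|$, and one step sends $(e,0)$ to $(e-y,0)$. If $T_k$ is the matrix of the map $e_0\mapsto e_k$, stationarity gives $eT_{k+1}=(e-y)T_k$. Telescoping yields $e=\sum_{k\ge0}yT_k$. Hence $1\le K|y|_0/(1-\rho)$, and (5) finishes the proof.

(ii) The terms of $\bar\kappa_m$ not covered by (i) are at most $\sqrt{\kappa_p}$. Start from $e_0=(0,\dots,0,1)$. The last entry of $e_k$ is a polynomial in $s$ of degree at most $k$. It is bounded by $K\rho^k$ on $[0,L]$, and it equals $1$ at $s=-\delta$, where $(e_0,0)$ is a fixed point. The extremal property of Chebyshev polynomials gives
$$1\le K\rho^k\Big(\frac{\sqrt{\kappa_p}+1}{\sqrt{\kappa_p}-1}\Big)^k\qquad\text{for all }k.$$
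Therefore $1-\rho\le2/\sqrt{\kappa_p}\le K(K+1)/\sqrt{\kappa_p}$. ∎

## 5 Towards an algorithm

Theorem 3 suggests coupling the fastest column with the slowest, the second fastest with the second slowest, and so on. From now on, a *pair* is $(i,j)$ with $i<j$ and $i+j=p+1$. If $p$ is odd, the middle index is unpaired.

**Proposition 4.** *There is a step matrix with $C+C^T\succ0$ such that*
$$\operatorname{spr}(I-(\Lambda+sI)C)\le\frac{\bar\kappa-1}{\bar\kappa+1}\qquad\text{for all } s\in[0,L].$$

*Proof.* We take $C$ block diagonal with respect to the pairs. At an unpaired index $i$, the entry $2/(2\delta_i+L)$ gives the factor $(\kappa_i-1)/(\kappa_i+1)$.

On a pair, with all matrices restricted to it, set
$$g=\sqrt{\kappa_i\kappa_j},\qquad\rho=\frac{g-1}{g+1},\qquad\omega=\frac{\sqrt{\kappa_j}-\sqrt{\kappa_i}}{\sqrt{\kappa_j}+\sqrt{\kappa_i}},$$
$$C=(1-\rho)\,\Lambda^{-1/2}\begin{pmatrix}1+\omega&\omega\\-\omega&1-\omega\end{pmatrix}\Lambda^{-1/2}.$$
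The middle factor has trace $2$ and determinant $1$, and $\kappa_i(1+\omega)+\kappa_j(1-\omega)=2g$. So $T(s)=I-(\Lambda+sI)C$ has the double eigenvalue $\rho$ at $s=0$ and the double eigenvalue $1-g(1-\rho)=-\rho$ at $s=L$.

The discriminant of $T(s)$ is a polynomial of degree at most two that vanishes at $0$ and $L$. It is nonnegative at $s=-\delta_j$, where $T$ has the real eigenvalue $1$. It is therefore nonpositive on $[0,L]$, and there $\operatorname{spr}(T(s))^2=\det T(s)$. This determinant is a quadratic with leading coefficient $\det C>0$, and it equals $\rho^2$ at both endpoints. Hence it is at most $\rho^2$ on $[0,L]$. ∎

To see the mechanism, take $p=2$, $\delta_1=L=1$ and $\delta$ small. Then $C_{11}$ has order $\sqrt\delta$, while $C_{12}$ and $C_{22}$ have order one. With $e=(x_1,x_2)$, recursion (4) reads
$$x_1^+=\big(1-C_{11}(1+s)\big)x_1+C_{12}(\delta+s)x_2,$$
$$x_2^+=x_2-C_{22}(\delta+s)x_2-C_{12}(1+s)x_1 .$$
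The error of the first column accumulates the gradient of the second, with friction of order $\sqrt\delta$, and is then subtracted from it. Thus the easy eigenvector stores the momentum of the hard one in its own error.

The matrices $T(s)$ of Proposition 4 can have Jordan blocks at the endpoints. To obtain a bound with absolute constants, we use a more conservative step matrix.

> **Algorithm 1: Gradient descent with a matrix step size**
>
> 1. Let $X_0$ be an orthonormal Ritz basis of the starting subspace, with Ritz values $\theta_1\ge\dots\ge\theta_p$. Set $d_i=\theta_i-\theta_p+\delta$.
> 2. Set $D=\operatorname{diag}(d_i)$, $\hat\kappa_i=1+L/d_i$, $\hat\kappa=\max_i\sqrt{\hat\kappa_i\hat\kappa_{p+1-i}}$ and $r=1/(20\hat\kappa)$.
> 3. Let $B$ have the block $\begin{pmatrix}1&1\\-1&\beta\end{pmatrix}$ with $\beta=\sqrt{\hat\kappa_i/\hat\kappa_j}$ on each pair, the diagonal entry $1$ at an unpaired index, and zeros elsewhere.
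> 4. Run iteration (1) with $C=rD^{-1/2}BD^{-1/2}$.

In the next two sections, $d_1\ge\dots\ge d_p=\delta$ are arbitrary, and $C$ is given by steps 2–4.

## 6 A Lyapunov function

Fix $s\in[0,L]$. Let $y_i=1+s/d_i$, $Y=\operatorname{diag}(y_i)$, and
$$N=(D+sI)^{1/2}C(D+sI)^{1/2}=rY^{1/2}BY^{1/2}.$$
On a pair, $N$ has the block
$$\begin{pmatrix}a&w\\-w&b\end{pmatrix},\qquad a=ry_i,\quad b=r\beta y_j,\quad w=r\sqrt{y_iy_j}.$$
At an unpaired index it has the entry $a=ry_i\in[r,\frac1{20}]$. For a row $v$, define
$$Q(v)=vNv^T,\qquad \Omega(v)=\sum_{\rm pairs}w^2(v_i^2+v_j^2),\qquad \psi(v)=Q(v)+\Omega(v)+r\|v\|^2.$$

**Lemma 5.** *On each pair,*
$$r\le a\le w\le\tfrac1{20},\qquad b\le w,\qquad w^2\le\tfrac b{20},\qquad a\le r+b.\tag{6}$$
*Moreover, $q=vN$ satisfies*
$$\|q\|^2\le2\Omega(v)+\tfrac1{10}Q(v),\qquad\|q(D+sI)^{-1/2}D^{-1/2}\|^2\le\frac{4r}{\delta^2}\,\psi(v).\tag{7}$$

*Proof.* We have $1\le y_i\le y_j$. Since $y_i/\hat\kappa_i=(d_i+s)/(d_i+L)$, also
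$$s/L\le y_j/\hat\kappa_j\le y_i/\hat\kappa_i\le1.$$
This gives the first two claims in (6). The other two follow from
$$w^2/b=ry_i/\beta\le r\sqrt{\hat\kappa_i\hat\kappa_j},\qquad \beta y_j\ge\hat\kappa_is/L\ge y_i-1.$$

On a pair, $(q_i,q_j)=(av_i,bv_j)+w(-v_j,v_i)$. This gives the first bound in (7), and also
$$q_i^2+q_j^2\le4w^2(v_i^2+v_j^2).\tag{8}$$
As $d_i(d_i+s)\ge d_j(d_j+s)=d_j^2y_j$ and $w^2=ray_j$, the pair contributes at most $4ra(v_i^2+v_j^2)/\delta^2$ to the second quantity in (7). By (6), $a(v_i^2+v_j^2)\le av_i^2+bv_j^2+rv_j^2$, as required. An unpaired index contributes $a^2v_i^2$ and $rav_i^2/d_i^2$ to the two quantities, which obey the same bounds. ∎

In the nonlinear iteration the basis rotates, so $H$ need not approach $D$. We therefore need a Lyapunov function that tolerates a perturbation of fixed relative size, which may be much larger than $r$. For symmetric $\Delta$, let
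$$\phi_\Delta(u)=u(I+\Delta)u^T+\sum_{\rm pairs}\Big(4w\,v_iv_j-\frac r{4w}\,u_iu_j\Big),\qquad v=u(I+\Delta).$$

**Lemma 6.** *There is an absolute constant $\varepsilon_0\in(0,1)$ such that, whenever $\|\Delta\|_2\le\varepsilon_0$,*
$$0.85\|u\|^2\le\phi_\Delta(u)\le1.15\|u\|^2,\qquad 0.8\,r\,\phi_\Delta(u)\le\psi(v)\le\|u\|^2,\tag{9}$$
$$\phi_\Delta(u-vN)\le\phi_\Delta(u)-\tfrac19\psi(v).\tag{10}$$

*Proof.* The number $\gamma=4w-r/(4w)$ satisfies $|\gamma|\le\frac14$. Thus $|\phi_0(u)-\|u\|^2|\le\|u\|^2/8$, and (9) follows from (6) when $\varepsilon_0$ is small.

For (10), first let $\Delta=0$ and $q=vN$. At an unpaired index, $\phi_0$ changes by $-(2a-a^2)v_i^2$, which is at most $-\frac12$ times the contribution of that index to $\psi$. On a pair, with all quantities restricted to it, the change is
$$-2Q+\|q\|^2+\gamma q_iq_j-\gamma\big[w(v_i^2-v_j^2)+(a+b)v_iv_j\big].$$
Lemma 5 and the Cauchy–Schwarz inequality give
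$$\begin{aligned}
\|q\|^2+\gamma q_iq_j&\le3\Omega+\tfrac3{20}Q,\\
-4w^2(v_i^2-v_j^2)&=-4\Omega+8w^2v_j^2\le-4\Omega+\tfrac8{20}Q,\\
4w(a+b)|v_iv_j|&\le4\sqrt{\Omega Q/20}\le\tfrac12\Omega+\tfrac8{20}Q,\\
\tfrac r4(v_i^2-v_j^2)+\tfrac{r(a+b)}{4w}|v_iv_j|&\le\tfrac r4\big(3v_i^2-\tfrac12v_j^2\big)\le\tfrac78Q-\tfrac r8\|v\|^2 .
\end{aligned}$$
Adding up, we obtain $\phi_0(v-q)-\phi_0(v)\le-\psi(v)/8$.

For general $\Delta$, write
$$\phi_\Delta(u)=u(I+\Delta)u^T+v\Gamma_1v^T-u\Gamma_2u^T$$
with symmetric $\Gamma_1,\Gamma_2$ of spectral norm at most $\frac18$. Replacing $u$ by $u-q$ replaces $v$ by $v-q(I+\Delta)$. Hence $\phi_\Delta(u-q)-\phi_\Delta(u)$ exceeds $\phi_0(v-q)-\phi_0(v)$ by
$$q\big[\Delta+(I+\Delta)\Gamma_1(I+\Delta)-\Gamma_1\big]q^T-2q\Delta\Gamma_1v^T-2q\Gamma_2\Delta u^T.$$
Here $\|q\|^2\le2\psi(v)$ and $\|v\Gamma_1\|^2=4\Omega(v)$, while (8) gives $\|q\Gamma_2\|\le r\|v\|/4$. The excess is therefore at most an absolute constant times $\varepsilon_0\psi(v)$. This proves (10) for small $\varepsilon_0$. ∎

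## 7 Effect of curvature

We now return to (1). A subscript $l$ means that a quantity of Section 6 is taken at $s=s_l$, and $e_l$ is the $l$th row of $E$. Define
$$u_l=e_l(D+s_lI)^{1/2},\qquad\|E\|_*^2=\sum_l\|u_l\|^2=\|ED^{1/2}\|^2+\|S^{1/2}E\|^2.$$
We measure the misalignment of the basis by
$$\hat M=\Lambda^{1/2}MD^{-1/2},\qquad\Theta=\hat M^T\hat M-I,\qquad\Delta_l=Y_l^{-1/2}\Theta Y_l^{-1/2}.$$
Note that $\|\Delta_l\|_2\le\|\Theta\|_2$. Finally, let
$$v_l=u_l(I+\Delta_l),\qquad\Phi=\sum_l\phi_{l,\Delta_l}(u_l),\qquad\Psi=\sum_l\psi_l(v_l).$$
The next result shows that every change in the misalignment is paid for by a decrease of $\Phi$.

**Proposition 7.** *There are absolute constants $\varepsilon_1\in(0,\varepsilon_0]$ and $c_1>0$ with the following property. If $\|\Theta\|_2\le\varepsilon_1$ and $\Phi\le\varepsilon_1\delta$, then one step of (1) gives*
$$0\le\Phi^+\le\Phi-\tfrac1{10}\Psi,\qquad\|\Theta^+-\Theta\|_2\le c_1\Psi/\delta.$$

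*Proof.* We take $\varepsilon_1\le\min(\varepsilon_0,\frac18)$. The symbol $\lesssim$ hides absolute constants that do not depend on $\varepsilon_1$. Put $t=\|E\|_*^2/\delta$. By (9),
$$t\le2\varepsilon_1,\qquad\|E\|_2^2\le t,\qquad\|E^TSE\|_2\le t\delta,\qquad r\|E\|_*^2\lesssim\Psi\le t\delta .$$

*The step.* We have $P_\beta=-(SE+EH)C$ and $H=D+D^{1/2}\Theta D^{1/2}-E^TSE$. So the $l$th row of $P_\beta$ is
$$(-v_lN_l+\xi_l)(D+s_lI)^{-1/2},\qquad\text{where }\ \xi_l=r\,e_l\,E^TSE\,D^{-1/2}BY_l^{1/2}.$$
With $y_p=1+s_l/\delta$, we have $\|e_l\|\le\|u_l\|/\sqrt{\delta y_p}$ and $\|Y_l\|_2=y_p$. Since $\|B\|_2\le2$, it follows that $\|\xi_l\|\le2rt\|u_l\|$. Together with (7), this gives
$$\|P_\beta\|_*^2\lesssim\Psi,\qquad\|P_\beta D^{-1/2}\|^2\lesssim r\Psi/\delta^2.\tag{11}$$
By Lemma 1, $P_\alpha=-ME^TJP_\beta$, so also $\|PD^{1/2}\|^2\lesssim\Psi$.

*The normalization.* Let $W=(I+P^TP)^{-1/2}$. Then $W-I=-P^Th(PP^T)P$, where $h(x)=(1-(1+x)^{-1/2})/x$ takes values in $(0,\frac12]$ for $x\ge0$. For $\sigma\in\{-\frac12,0,\frac12\}$ we obtain
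$$\|D^\sigma(W-I)D^{-\sigma}\|_2\le\tfrac12\|PD^\sigma\|\,\|PD^{-\sigma}\|\le\frac{\|PD^{1/2}\|^2}{2\delta}\lesssim\frac\Psi\delta.\tag{12}$$

*The misalignment.* From $M^+=(M+P_\alpha)W$ we get
$$\hat M^+=\hat M\,\big(I-D^{1/2}E^TJP_\beta D^{-1/2}\big)\,D^{1/2}WD^{-1/2}.$$
By (11),
$$\|D^{1/2}E^TJP_\beta D^{-1/2}\|_2\lesssim\|E\|_*\sqrt{r\Psi}/\delta\lesssim\Psi/\delta.$$
With (12), this proves $\|\Theta^+-\Theta\|_2\le c_1\Psi/\delta$. For small $\varepsilon_1$ it follows that $\|\Theta^+\|_2\le\varepsilon_0$, and hence $\Phi^+\ge0$.

*The decrease.* We have $E^+=(E+P_\beta)W$ and $\|E+P_\beta\|_*\lesssim\|E\|_*$. Using (12) with $\sigma=-\frac12$ and $\sigma=0$, we find
$$u_l^+=u_l-v_lN_l+\zeta_l,\qquad\Big(\sum_l\|\zeta_l\|^2\Big)^{1/2}\lesssim\Big(rt+\frac\Psi\delta\Big)\|E\|_* .$$
On $\|\Delta\|_2\le1$, the matrix of the quadratic form $\phi_\Delta$ is bounded and Lipschitz in $\Delta$, with absolute constants in the spectral norm. Therefore (10) gives
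$$\Phi^+-\Phi+\tfrac19\Psi\lesssim\Big(rt+\frac\Psi\delta\Big)\|E\|_*^2\lesssim t\,\Psi .$$
Since $t\le2\varepsilon_1$, a sufficiently small $\varepsilon_1$ completes the proof. ∎

## 8 Convergence

**Theorem 8.** *There is an absolute constant $c>0$ such that the following holds for all $n$, $p$ and $A$. If $f(X_0)-f^*\le c\delta$, the iterates of Algorithm 1 satisfy*
$$f(X_k)-f^*\le2\Big(1-\frac1{300\,\bar\kappa}\Big)^k\big(f(X_0)-f^*\big).$$
*In particular, $\operatorname{dist}(\operatorname{span}X_k,\mathcal V_\alpha)\le\epsilon$ after $\mathcal O(\bar\kappa\log(1/\epsilon))$ iterations. The same bound holds for the fixed step matrix with $d_i=\delta_i$ and every orthonormal $X_0$ near $V_\alpha$.*

*Proof.* By Cauchy interlacing, the numbers $\lambda_i-\theta_i$ are nonnegative, and they sum to $f(X_0)-f^*$. Hence
$$|d_i-\delta_i|\le c\delta,\qquad\|H_0-D\|_2=\lambda_p-\theta_p\le c\delta.$$
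We use step 1 of the algorithm only through these two bounds. They also hold for $D=\Lambda$ and $X_0$ near $V_\alpha$, which covers the last claim.

By (2), $\|E_0\|^2\le c$ and $\|E_0^TSE_0\|_2\le c\delta$. Consequently
$$\Theta_0=D^{-1/2}(H_0-D+E_0^TSE_0)D^{-1/2}$$
has norm at most $2c$. Since $EM^T\Lambda^{1/2}=ED^{1/2}\hat M^T$, identity (3) gives
$$(1-\|\Theta\|_2)\,\|E\|_*^2\le f(X)-f^*\le\frac{1+\|\Theta\|_2}{1-\|E\|_2^2}\,\|E\|_*^2.\tag{13}$$
For small $c$, (9) and (13) imply $\Phi_0\le2c\delta$.

As long as Proposition 7 applies, $\Phi_k$ is nonnegative, and both $\Phi_k$ and $\|\Theta_k\|_2+10c_1\Phi_k/\delta$ are nonincreasing. If $(2+20c_1)c\le\varepsilon_1$, induction shows that it applies for all $k$, with $\|\Theta_k\|_2\le(2+20c_1)c$ and $\|E_k\|_2^2\le3c$.

By (9) and $\hat\kappa\le\bar\kappa/(1-c)$,
$$\Phi_{k+1}\le(1-0.08\,r)\Phi_k\le\Big(1-\frac1{300\,\bar\kappa}\Big)\Phi_k .$$
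For small $c$, both factors in (13) lie in $[0.9,1.1]$ for all $k$. The bound on $f$ follows because $(1.1\cdot1.15)/(0.9\cdot0.85)<2$. The bound on the distance follows from (2). ∎

By Theorem 3(i), this rate is optimal up to an absolute constant for each individual $A$, among all step matrices that admit a bound with the same prefactor.

When the spectrum has too few easy eigenvectors, we can add artificial ones. These play the role of momentum vectors.

**Corollary 9.** *Let $0\le m\le p$, $\lambda_0\ge\lambda_1+L$, and let $X_0$ be an ordered Ritz basis with $f(X_0)-f^*\le c\delta$. Run Algorithm 1 with block size $p+m$ on $\tilde A=\operatorname{diag}(\lambda_0I_m,A)$, starting from $\tilde X_0=\operatorname{diag}(I_m,X_0)$. Let $X_k$ be an orthonormal basis of any $p$-dimensional subspace of $\operatorname{span}(\tilde X_k)\cap(0\oplus\mathbb R^n)$. Then*
$$f(X_k)-f^*\le2\Big(1-\frac1{600\,\bar\kappa_m}\Big)^k\big(f(X_0)-f^*\big).$$

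*Proof.* The padded problem has the same $\delta$, $L$ and initial error. Its $m$ new condition numbers are at most $2$, so its $\bar\kappa$ is at most $2\bar\kappa_m$.

The intersection has dimension at least $p$. Completing $X_k$ to an orthonormal basis of $\operatorname{span}(\tilde X_k)$ shows that $\tilde f(\tilde X_k)\ge f(X_k)-m\lambda_0$, while $\tilde f^*=f^*-m\lambda_0$. Now apply Theorem 8. ∎

The linearization of this method has the form of Definition 2, with $z_k$ the error in the $m$ artificial columns. It therefore matches Theorem 3(ii) for every $m$.

## 9 Asymptotic convergence factors

Theorem 3 loses strength when $K$ is large. We now give lower bounds that allow arbitrary transient growth. The asymptotic convergence factor of (4) is
$$\varrho(C)=\max_l\operatorname{spr}(I-(\Lambda+s_lI)C).$$

**Proposition 10.** *Suppose that $\varrho=\varrho(C)<1$, and set $\kappa(C)=(1+\varrho)/(1-\varrho)$.*

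*(i) We have $\kappa(C)\ge(\kappa_1\cdots\kappa_p)^{1/p}$. For $p=2$, the minimum of $\kappa(C)$ is exactly $\sqrt{\kappa_1\kappa_2}$.*

*(ii) If $C$ is symmetric, then $\kappa(C)\ge\kappa_p$.*

*(iii) If $C+C^T\succeq0$, so that the step never points uphill, then $\kappa(C)\ge\bar\kappa/(3p^2)$.*

*Proof.* We use $N_0$ and $N_L=GN_0G$ from the proof of Theorem 3. Their eigenvalues lie within distance $\varrho$ of $1$.

(i) We have $\kappa_1\cdots\kappa_p=\det N_L/\det N_0\le\kappa(C)^p$. For $p=2$, Proposition 4 gives equality.

(ii) Both matrices are symmetric, so $1+\varrho\ge(N_L)_{pp}=\kappa_p(N_0)_{pp}\ge\kappa_p(1-\varrho)$.

(iii) If a real matrix $N$ has symmetric part $N_{\rm sym}\succeq0$, then
$$\|N\|^2=2\|N_{\rm sym}\|^2-\operatorname{Tr}(N^2)\le2(\operatorname{Tr}N)^2+p\operatorname{spr}(N)^2\le3p^2\operatorname{spr}(N)^2.$$
Apply this to $N_L$ and $N_0^{-1}$. By (5) with $m=0$,
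$$\bar\kappa\le\|N_L\|_2\|N_0^{-1}\|_2\le3p^2\kappa(C).\qquad∎$$

One might still hope that some step matrix lets one easy eigenvector serve several hard ones. This is impossible if the unwanted eigenvalues may lie anywhere in their interval.

**Theorem 11.** *For every $p$ there is a constant $c_p$ with the following property. If $C$ is any real matrix with $\operatorname{spr}(I-(\Lambda+sI)C)\le\rho<1$ for all $s\in[0,L]$, then*
$$1-\rho\le c_p/\kappa_{\lceil p/2\rceil}.$$

*Proof.* Scale so that $L=1$, and put $x_0=\log\delta_{\lceil p/2\rceil}$. We may assume $x_0<0$, since otherwise $\kappa_{\lceil p/2\rceil}\le2$. Below, $\mathcal O(1)$ depends only on $p$.

*Inequalities for the coefficients.* List each eigenvalue of $(\Lambda+sI)C$ twice, as $\nu_1,\dots,\nu_{2p}$. For $0\le k\le p$, let $\sigma_k(s)$ be their elementary symmetric function of degree $2k$. This is a real polynomial in $s$ of degree at most $2k$, and
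$$\sigma_0=1,\qquad\sigma_p=(\det C)^2\prod_i(s+\delta_i)^2.$$
For $s\in[0,1]$ we have $\operatorname{Re}\nu_j>0$ and $1-\rho\le|\nu_j|\le2$.

By the Hermite–Biehler theorem [8, Ch. XV], if a real polynomial in $z$ has all its zeros in the open left half-plane, then its even part, as a polynomial in $z^2$, has only real negative zeros. Apply this to $\prod_j(z+\nu_j)$ and use Newton's inequalities. On $[0,1]$, all $\sigma_k$ are positive, and
$$\sigma_{k-1}\sigma_{k+1}\le\sigma_k^2,\qquad\sigma_1\le4\tbinom{2p}2,\qquad(1-\rho)^2\sigma_{p-1}\le\tbinom{2p}2\sigma_p.\tag{14}$$
The last bound uses $\sigma_{p-1}/\sigma_p=\sum_{i<j}(\nu_i\nu_j)^{-1}$.

*Passing to logarithmic scale.* For a nonzero polynomial $\sigma=\sum_j a_js^j$, let
$$\sigma^\sharp(x)=\max_j(\log|a_j|+jx).$$
This function is convex and piecewise linear, with integer slopes. For polynomials of bounded degree, uniformly in $x$,
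$$\sigma^\sharp(x)=\log\max_{[0,e^x]}|\sigma|+\mathcal O(1),\qquad(\sigma\tilde\sigma)^\sharp=\sigma^\sharp+\tilde\sigma^\sharp+\mathcal O(1).$$
Indeed, after rescaling $s$ by $e^x$, the first identity is the equivalence of two norms. The second holds because the product of two polynomials of norm one has norm bounded above and away from zero, by compactness.

Set $h_k=\sigma_k^\sharp$ for $k<p$, and
$$h_p(x)=2\log|\det C|+2\sum_i\max(x,\log\delta_i)=\sigma_p^\sharp(x)+\mathcal O(1).$$
For $x\le0$, (14) shows that the differences $g_k=h_k-h_{k-1}$ satisfy
$$g_{k+1}\le g_k+\mathcal O(1),\qquad 2\log(1-\rho)-\mathcal O(1)\le g_k\le\mathcal O(1).\tag{15}$$

*Counting slopes.* Let primes denote right derivatives. On $[x_0,0]$ we have $h_p'\ge2(\lfloor p/2\rfloor+1)>p$, while $h_0'=0$. So there is a least index $k(x)\ge1$ with $h_{k(x)}'(x)>k(x)$. By convexity, $k(x)$ is nonincreasing in $x$.

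Since the slopes are integers, $k=k(x)$ satisfies
$$g_k'(x)\ge(k+1)-(k-1)=2.$$
Thus $x\mapsto g_{k(x)}(x)$ has slope at least $2$, apart from fewer than $p$ jumps. By (15), each jump lowers it by at most $\mathcal O(1)$, and its total increase over $[x_0,0]$ is at most $-2\log(1-\rho)+\mathcal O(1)$.

Therefore $\log(1-\rho)\le x_0+\mathcal O(1)$. Since $e^{x_0}\le2/\kappa_{\lceil p/2\rceil}$, the theorem follows. ∎

## 10 Computational cost and examples

An iteration of Algorithm 1 costs one product $AX_k$ and $\mathcal O(np^2)$ dense operations, as for steepest descent. The matrix $C$ has at most $2p$ nonzero entries, so applying it costs $\mathcal O(np)$. Only $X_k$ changes between iterations. There is no geodesic search, and the Rayleigh–Ritz procedure is run once. The algorithm needs two spectral quantities, $\delta$ and $L$, where [1] needs $\delta$ and $\lambda_1-\lambda_n$.

The table lists the orders of the iteration bounds, without logarithmic factors. They follow directly from the definitions of $\kappa_i$ and $\kappa_{\rm R}$.

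| Spectrum | Symmetric step matrix: $\kappa_p$ | Method of [1]: $\sqrt{\kappa_{\rm R}}$ | Algorithm 1: $\bar\kappa$ |
|---|---|---|---|
| $p=2$, $\ \delta\le L\le\delta_1$ | $L/\delta$ | $\sqrt{\delta_1/\delta}$ | $\sqrt{L/\delta}$ |
| equally spaced, $n=2p$ | $p$ | $\sqrt p$ | $\sqrt p$ |
| $\lambda_i=1/i$, $\ n\ge2p+2$ | $p$ | $p$ | $\sqrt p$ |
| $\lambda_1=\dots=\lambda_p$ | $\kappa_p$ | $\sqrt{\kappa_p}$ | $\kappa_p$ |

More generally, suppose that $n_0$ wanted eigenvalues lie within $\mathcal O(\delta)$ of $\lambda_{p+1}$, and that the others lie at distance at least of order $L$. Then $\bar\kappa_m$ has order $\sqrt{\kappa_p}$ if $m\ge2n_0-p$, and order $\kappa_p$ otherwise. Acceleration thus requires exactly $\max(0,2n_0-p)$ momentum vectors. In the last row of the table, even $p-1$ of them give no acceleration.

## 11 Conclusion

The columns of a block eigensolver can serve as each other's momentum. With $m$ additional vectors, the best stationary rate with bounded transient growth is $1-\Theta(1/\bar\kappa_m)$, and for many spectra $m=0$ already gives the square root of the gap.

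Our convergence theorem is local, whereas Chebyshev iteration converges from almost every start. Its constants are conservative, and we have not tested the method numerically. For $p\ge3$ and gaps on many different scales, we have also not determined the best asymptotic factor among step matrices that both point uphill and have unbounded transient growth.

## References

[1] F. Alimisis, S. Vary and B. Vandereycken. A Nesterov-style accelerated gradient descent algorithm for the symmetric eigenvalue problem. arXiv:2406.18433, 2024.

[2] F. Alimisis and B. Vandereycken. Geodesic convexity of the symmetric eigenvalue problem and convergence of Riemannian steepest descent. arXiv:2209.03480, 2022.

[3] Y. Arjevani, S. Shalev-Shwartz and O. Shamir. On lower and upper bounds for smooth and strongly convex optimization problems. arXiv:1503.06833, 2015.

[4] M. Baker and S. Pollock. Applying acceleration to Krylov subspace eigenvalue solvers. arXiv:2603.20590, 2026.

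[5] F. Chen, L. Lovász and I. Pak. Lifting Markov chains to speed up mixing. *STOC*, 1999.

[6] A. Eberle and F. Lörler. Non-reversible lifts of reversible diffusion processes and relaxation times. *Probab. Theory Related Fields*, 2024.

[7] A. Edelman, T. A. Arias and S. T. Smith. The geometry of algorithms with orthogonality constraints. *SIAM J. Matrix Anal. Appl.* 20, 1998.

[8] F. R. Gantmacher. *The Theory of Matrices*, Vol. 2. Chelsea, 1959.

[9] G. H. Golub and R. S. Varga. Chebyshev semi-iterative methods, successive overrelaxation iterative methods, and second order Richardson iterative methods. *Numer. Math.* 3, 1961.

[10] C.-R. Hwang, S.-Y. Hwang-Ma and S.-J. Sheu. Accelerating Gaussian diffusions. *Ann. Appl. Probab.* 3, 1993.

[11] T. Lelièvre, F. Nier and G. A. Pavliotis. Optimal non-reversible linear drift for the convergence to equilibrium of a diffusion. *J. Stat. Phys.* 152, 2013.

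[12] Y. Saad. *Numerical Methods for Large Eigenvalue Problems*. SIAM, 2011.

[13] N. Shao and W. Chen. Riemannian acceleration with preconditioning for symmetric eigenvalue problems. arXiv:2309.05143, 2023.

[14] J. W. Siegel. Accelerated optimization with orthogonality constraints. arXiv:1903.05204, 2019.

[15] C. Villani. Hypocoercivity. *Mem. Amer. Math. Soc.* 202, 2009.

[16] P. Xu, B. He, C. De Sa, I. Mitliagkas and C. Ré. Accelerated stochastic power iteration. *AISTATS*, 2018.

[17] D. Young. On Richardson's method for solving linear systems with positive definite matrices. *J. Math. and Phys.* 32, 1953.

[18] D. Young. Iterative methods for solving partial difference equations of elliptic type. *Trans. Amer. Math. Soc.* 76, 1954.
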